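# The price of truncating the inner loop in difference-of-convex algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the objective of a difference-of-convex program is convex, the difference-of-convex algorithm (DCA) has the dimension-free rate $O(1/k)$. This is true when each subproblem is solved exactly, and also when it is replaced by one proximal gradient step. We prove that it fails in between. Inner solvers with fixed coefficients and $m\ge2$ gradient evaluations are slower by a power of $k$ in the worst case, and so is the proximal DCA with constant extrapolation. The examples are diagonal quadratics in $O(\log k)$ variables, and the slowdown is caused by the decomposition alone. For Krasnosel'skiĭ–Mann inner steps, the loss in the exponent exceeds an absolute constant however large $m$ is. For Picard steps on a $q$-contraction, it is $q^{2m+O(\log m)}$. For the contractive DCA with its adaptive termination rule, the worst-case rate is exactly $k^{-\sqrt{1-\sigma^2}}$, where $\sigma\in(0,1)$ is the normalized tolerance. Finally, feeding the inner residual back into later subproblems restores the rate $O(1/k)$ for every admissible tolerance.

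## 1 Introduction

Difference-of-convex (DC) programming treats an objective by splitting it into two convex parts and linearizing the subtracted one; see [12] for a survey. We consider the problem

$$\min_{x\in\mathbb R^n}F(x):=f(x)+g(x)-h(x).\tag{1}$$

Here $f$ is convex with an $L$-Lipschitz gradient, $g$ is proper, convex and lower semi-continuous, $h$ is convex and finite, and $F$ is level-bounded. We write $F^*$ for the optimal value and $x^*$ for a solution.

Given $x^k$ and $\eta^k\in\partial h(x^k)$, the basic step is

$$x^{k+1}\in\operatorname*{Arg\,min}_x\Big\{f(x)+g(x)-\langle\eta^k,x\rangle+\frac\lambda2\|x-x^k\|^2\Big\}.\tag{2}$$

This is DCA for $\lambda=0$ and the linearized proximal method (LPM) [18] for $\lambda>0$. In practice (2) is approximated by a few steps of

$$y_{j+1}=\operatorname{Prox}_{\mu g}\big[(1-\mu\lambda)y_j-\mu\nabla f(y_j)+\mu\lambda x^k+\mu\eta^k\big].\tag{3}$$

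For $\lambda=0$ and $\mu=1/L$, one step from $y_0=x^k$ gives the proximal DCA (pDCA) [9]. One step from $y_0=x^k+\beta_k(x^k-x^{k-1})$ gives pDCA$_e$ [20].

He, Dong and Rassias [11] pointed out that (3) is only a Krasnosel'skiĭ–Mann iteration when $\lambda=0$. For $\lambda>0$ and $\mu=2/(2\lambda+L)$, it is the Picard iteration of a contraction with coefficient $q=1-\mu\lambda$. Their contractive DCA (cDCA) starts (3) at an arbitrary point and stops as soon as

$$\|y_m-y_{m-1}\|\le\delta\|x^k-x^{k-1}\|,\qquad\text{where }\ \sigma:=\frac{\delta L}{2\lambda}\in(0,1).\tag{4}$$

They proved convergence to critical points, and argued that a contractive inner loop is preferable to an averaged one. This raises the question of what truncation does to the speed of the outer loop, and whether contraction makes a provable difference there.

We study the question for instances in which $F$ itself is convex. These include models with convexity-preserving nonconvex penalties [14], and they admit global rates for $F(x^k)-F^*$. On such instances, with $h$ differentiable, DCA, LPM and pDCA are Bregman proximal point methods. They therefore have the rate $O(1/k)$, with a constant given by the initial Bregman distance to $x^*$ [6, 7]. For nonconvex $F$, worst-case stationarity rates of the exact DCA are studied in [1, 10].

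Inexact proximal methods keep the rate $O(1/k)$ when the errors are suitably summable [13]. Relative errors are usually handled by a correction step [3, 15, 16]. The closest earlier work is that of Gárciga Otero, Iusem and Svaiter [8], who showed that uncorrected relative errors can make the proximal point sequence of a convex function unbounded in Hilbert space. Vernimmen and Glineur [19] analyzed gradient descent with relative errors, bounding the gradient norm by the initial objective gap. In these two works the errors are chosen freely. In a truncated DCA they are produced by the algorithm itself.

Our results are summarized below. An exponent $a$ stands for the worst-case rate $k^{-a}$ (Definition 3.1), and $c_0>0$ is an absolute constant.

| Method | Exponent | Where |
|---|---|---|
| DCA, LPM, pDCA | at least $1$ | known [6, 7] |
| Fixed-coefficient inner solvers with $m\ge2$ steps | less than $1$ | Corollary 5.1 |
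| pDCA$_e$ with constant $\beta\in(0,1)$ | less than $1$ | Corollary 5.1 |
| $m\ge2$ Krasnosel'skiĭ–Mann steps | in $[1/5,\,1-c_0]$ for all $m$ | Theorems 4.2, 5.2 |
| $m$ Picard steps, $m\to\infty$ | $1-q^{2m+O(\log m)}$ | Theorems 4.2, 5.2 |
| cDCA | exactly $\sqrt{1-\sigma^2}$ | Theorems 4.1, 5.3 |
| Compensated cDCA (Algorithm 3.3) | at least $1$ | Theorem 4.3 |

Thus two inner steps can be polynomially worse than one. No fixed number of averaged steps removes the loss, whereas contraction makes it exponentially small in the number of steps.

Section 2 collects the tools. Section 3 describes the algorithms and introduces the compensated one. Section 4 contains the upper bounds and Section 5 the lower bounds. Section 6 states what remains open.

## 2 Preliminaries

We put $P=f+g$ and $s^k=x^{k+1}-x^k$. A point $x$ is *critical* if $\partial P(x)\cap\partial h(x)\ne\emptyset$. The Bregman distance of a differentiable convex function $\phi$ is

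$$D_\phi(y,x)=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle .$$

An instance of (1) is called *convex* if $F$ is convex and $h$ is differentiable. We do not require $\nabla h$ to be Lipschitz continuous.

**Lemma 2.1** ([2, 4]). *The following statements hold.*

(i) *$y=\operatorname{Prox}_{\mu g}(x)$ if and only if $(x-y)/\mu\in\partial g(y)$, and $\operatorname{Prox}_{\mu g}$ is nonexpansive.*

(ii) *$I-t\nabla f$ is nonexpansive for $0\le t\le2/L$.*

(iii) *If $y^+=\operatorname{Prox}_{g/L}\big(y-(\nabla f(y)-\eta)/L\big)$, then $P(y)-P(y^+)-\langle\eta,y-y^+\rangle\ge\frac L2\|y^+-y\|^2$.*

**Lemma 2.2.** *Let $p\in\partial P(x^+)$, $\eta\in\partial h(x)$, $\omega\ge0$ and $v=p-\eta+\omega(x^+-x)$. Then*

$$F(x)-F(x^+)\ge\omega\|x^+-x\|^2-\langle v,x^+-x\rangle.\tag{5}$$

*If the instance is convex and $\phi=h+\frac\omega2\|\cdot\|^2$, then also*

$$F(x^+)-F^*\le D_\phi(x^*,x)-D_\phi(x^*,x^+)-D_\phi(x^+,x)+\langle v,x^+-x^*\rangle.\tag{6}$$

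*Proof.* Adding the subgradient inequalities for $p$ and $\eta$ gives (5).

For (6), put $x_t=x^++t(x^*-x^+)$ with $0<t\le1$. Convexity of $F$ and $P$ gives

$$F^*-F(x^+)\ge\frac{F(x_t)-F(x^+)}t\ge\langle p,x^*-x^+\rangle-\frac{h(x_t)-h(x^+)}t .$$

Letting $t\to0$, we get $F(x^+)-F^*\le\langle p-\nabla h(x^+),x^+-x^*\rangle$. Since $p-\nabla h(x^+)=\nabla\phi(x)-\nabla\phi(x^+)+v$, the three-point identity [6] yields (6). ∎

**Remark 2.1.** An exact step (2) has $v=0$ with $\omega=\lambda$. Then (5) and (6) give the known bound $F(x^N)-F^*\le D_\phi(x^*,x^0)/N$. This also covers pDCA, which is DCA with $f$ and $h$ replaced by $\frac L2\|\cdot\|^2$ and $h+\frac L2\|\cdot\|^2-f$.

## 3 The truncated and compensated algorithms

### 3.1 Motivation

From now on $\mu=1/L$ if $\lambda=0$, and $\mu=2/(2\lambda+L)$ if $\lambda>0$. Put

$$q=1-\mu\lambda,\qquad S=qI-\mu\nabla f .$$

The ratio $q/\mu$ equals $L$ in the first case and $L/2$ in the second. By Lemma 2.1, both $S$ and the map iterated in (3) are $q$-Lipschitz.

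**Algorithm 3.1** (tDCA$(m,\lambda)$: the truncated DCA).

- Step 0: Choose $m\ge1$, $\lambda\ge0$ and $x^0\in\operatorname{dom}g$. Let $k=0$.
- Step 1: Pick $\eta^k\in\partial h(x^k)$ and perform $m$ steps of (3) from $y_0=x^k$.
- Step 2: Put $x^{k+1}=y_m$, increase $k$ by one and go to Step 1.

**Algorithm 3.2** (cDCA [11], without the outer stopping test).

- Step 0: Choose $\lambda>0$, $\delta\in(0,2\lambda/L)$, $x^0\in\operatorname{dom}g$ and $x^{-1}\ne x^0$. Let $k=0$.
- Step 1: Pick $\eta^k\in\partial h(x^k)$ and any $y_0$. Run (3) up to the first index $m=m_k\ge1$ satisfying (4).
- Step 2: Put $x^{k+1}=y_{m_k}$, increase $k$ by one and go to Step 1.

If $x^k=x^{k-1}$ and (4) is never met, we let $x^{k+1}$ be the limit of (3) and set the residual $e^{k+1}$ below to zero.

**Definition 3.1.** For a run with starting points $x^0,\dots,x^{-\ell}$, let

$$\Theta=F(x^0)-F^*+D_h(x^*,x^0)+L\max_{0\le i\le\ell}\|x^{-i}-x^*\|^2 .$$

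Fix $L$ and the parameters of a method. Let $W_N$ be the supremum of $(F(x^N)-F^*)/\Theta$ over all dimensions, all convex instances and all runs with $\Theta>0$. The *exponent* of the method is $\liminf_{N\to\infty}(-\log W_N)/\log N$.

The effect of truncation is described by a computable residual.

**Lemma 3.1.** *Let $x^{k+1}=y_m$ be produced by (3), and put $e^{k+1}=\big(S(y_{m-1})-S(y_m)\big)/\mu$. There is $p^{k+1}\in\partial P(x^{k+1})$ such that*

$$p^{k+1}-\eta^k+\lambda s^k=e^{k+1},\qquad\|e^{k+1}\|\le\frac q\mu\|y_m-y_{m-1}\|.\tag{7}$$

*In particular, (4) implies $\|e^{k+1}\|\le\sigma\lambda\|s^{k-1}\|$.*

*Proof.* By Lemma 2.1(i), $\big(S(y_{m-1})-y_m\big)/\mu+\lambda x^k+\eta^k\in\partial g(y_m)$. Add $\nabla f(y_m)$ and use $y_m-\mu\nabla f(y_m)=S(y_m)+\mu\lambda y_m$. This gives the identity. The bounds follow because $S$ is $q$-Lipschitz. ∎

In (5) the residual is paired with the short vector $s^k$, and it does little harm. In (6) it is paired with the long vector $x^{k+1}-x^*$. Residuals that keep pointing away from $x^*$ can therefore accumulate while $F$ decreases.

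### 3.2 Algorithm

To prevent this, we store the accumulated residual and subtract part of it in each subproblem.

**Algorithm 3.3** (the compensated cDCA).

- Step 0: Choose $\lambda,\delta,x^0,x^{-1}$ as in Algorithm 3.2. Let $\xi^0=0$ and $k=0$.
- Step 1: Pick $\eta^k\in\partial h(x^k)$ and any $y_0$. Run (3), with $\eta^k$ replaced by $\eta^k-(1-\sigma)\xi^k$, up to the first index $m_k\ge1$ satisfying (4).
- Step 2: Put $x^{k+1}=y_{m_k}$ and $\xi^{k+1}=\sigma\xi^k+e^{k+1}$, with $e^{k+1}$ as in Lemma 3.1. Increase $k$ by one and go to Step 1.

**Remark 3.1.** The extra cost is one stored vector and at most one evaluation of $\nabla f$ per outer step. The device is a damped form of error feedback [17], and it plays the role of the correction steps of Solodov and Svaiter [15, 16]. Their Bregman correction would require inverting $\nabla h+\lambda I$, which is avoided here.

## 4 Convergence analysis

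The upper bounds for the uncompensated methods all come from the next lemma.

**Lemma 4.1.** *Consider a convex instance. Let $\omega>0$, $a\in(0,1)$, $p^{k+1}\in\partial P(x^{k+1})$, and $E_k=F(x^k)-F^*+\epsilon_k$ with $\epsilon_k\ge0$. Suppose that*

$$\|p^{k+1}-\nabla h(x^k)+\omega s^k\|^2\le2\omega\,\frac{1-a}a\,(E_k-E_{k+1}),\qquad k\ge0.\tag{8}$$

*Then, for all $N\ge1$,*

$$F(x^N)-F^*\le\Big(D_h(x^*,x^0)+\frac\omega2\|x^0-x^*\|^2+\frac{E_0}a+\sum_{k\ge1}\epsilon_k\Big)N^{-a}.$$

*Proof.* Put $b=1-a$, $\phi=h+\frac\omega2\|\cdot\|^2$ and $B_k=D_\phi(x^*,x^k)\ge\frac\omega2\|x^k-x^*\|^2$. By (8), the last term of (6) is at most

$$2\sqrt{\tfrac baB_{k+1}(E_k-E_{k+1})}\le\frac b{k+1}B_{k+1}+\frac{k+1}a(E_k-E_{k+1}).$$

With $V_k=B_k+\frac{k+1}aE_k$, inequality (6) therefore gives

$$\Big(1-\frac b{k+1}\Big)B_{k+1}+\frac{k+1+a}aE_{k+1}\le V_k+\epsilon_{k+1}.$$

Since $(1-\frac b{k+1})(k+2)\le k+1+a$, the left side is at least $(1-\frac b{k+1})V_{k+1}$. Using $1-b/k\ge(1-1/k)^b$ for $k\ge2$, we obtain

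$$V_N\le\Big(V_0+\sum_{k\ge1}\epsilon_k\Big)\prod_{k=1}^N\Big(1-\frac bk\Big)^{-1}\le\Big(V_0+\sum_{k\ge1}\epsilon_k\Big)\frac{N^b}a .$$

The claim follows from $F(x^N)-F^*\le E_N\le aV_N/N$. ∎

**Theorem 4.1.** *On a convex instance, for any initial points of the inner loops, cDCA satisfies*

$$F(x^N)-F^*\le\Big(D_h(x^*,x^0)+\frac\lambda2\|x^0-x^*\|^2+\frac{2\big(F(x^0)-F^*+\lambda\|s^{-1}\|^2\big)}{1-\sigma}\Big)N^{-\sqrt{1-\sigma^2}}.$$

*Proof.* Let $a=\sqrt{1-\sigma^2}$, $b=1-a$ and $\omega=a\lambda$. Then $b^2=2b-\sigma^2$ and $\sigma^2=b(1+a)$. By (7), the vector in (8) is $e^{k+1}-b\lambda s^k$. Expanding its square and applying (5) with $\lambda$ in place of $\omega$, we get

$$\begin{aligned}\|e^{k+1}-b\lambda s^k\|^2&=2b\lambda\big(\lambda\|s^k\|^2-\langle e^{k+1},s^k\rangle\big)+\|e^{k+1}\|^2-\sigma^2\lambda^2\|s^k\|^2\\&\le2b\lambda\big(F(x^k)-F(x^{k+1})\big)+\|e^{k+1}\|^2-\sigma^2\lambda^2\|s^k\|^2.\end{aligned}\tag{9}$$

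Since $\|e^{k+1}\|\le\sigma\lambda\|s^{k-1}\|$, condition (8) holds with $\epsilon_k=\frac{(1+a)\lambda}2\|s^{k-1}\|^2$.

Inequality (5) also gives

$$F(x^k)-F(x^{k+1})\ge\lambda\|s^k\|^2-\frac{\sigma\lambda}2\big(\|s^k\|^2+\|s^{k-1}\|^2\big).$$

Summing, we find $\sum_{k\ge1}\epsilon_k\le\lambda\sum_{k\ge0}\|s^k\|^2\le E_0/(1-\sigma)$. As $a\ge1-\sigma$, Lemma 4.1 gives the result. ∎

**Theorem 4.2.** *The method tDCA$(m,\lambda)$ has the following bounds.*

(i) *If $\lambda=0$, then $W_N\le5N^{-1/5}$ for every $m$.*

(ii) *If $\lambda>0$ and $\sigma_m:=\frac{1+q}{1-q}\cdot\frac{q^m}{1-q^m}<1$, then $W_N=O\big(N^{-\sqrt{1-\sigma_m^2}}\big)$.*

*Proof.* (i) The numbers $l_j=\|y_{j+1}-y_j\|$ are nonincreasing. Lemma 2.1(iii) and convexity of $h$ give $F(x^k)-F(x^{k+1})\ge\frac L2\sum_{j<m}l_j^2$. Take $\omega=L/m$. By (7),

$$\|p^{k+1}-\nabla h(x^k)+\omega s^k\|^2\le\Big(\frac{2L}m\sum_{j<m}l_j\Big)^2\le8\omega\big(F(x^k)-F(x^{k+1})\big).$$

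So Lemma 4.1 applies with $a=1/5$ and $\epsilon_k=0$.

(ii) Let $\bar y$ be the fixed point of (3). Then

$$\|y_m-y_{m-1}\|\le q^{m-1}(1+q)\|y_0-\bar y\|,\qquad\|s^k\|\ge(1-q^m)\|y_0-\bar y\|.$$

Since $1/\mu=\lambda/(1-q)$, (7) gives $\|e^{k+1}\|\le\sigma_m\lambda\|s^k\|$. Now (9), with $\sigma_m$ in place of $\sigma$, yields (8) with $\epsilon_k=0$. ∎

We turn to the compensated method. Part (i) below needs neither convexity of $F$ nor differentiability of $h$.

**Theorem 4.3.** *Let $\{x^k\}$ be generated by Algorithm 3.3, and put $E_0=F(x^0)-F^*+\frac{\sigma\lambda}2\|s^{-1}\|^2$.*

(i) *On every instance of (1), the sequence is bounded, $\sum_k\|s^k\|^2<\infty$, and all cluster points are critical.*

(ii) *On a convex instance,*

$$F(x^N)-F^*\le\frac1N\Big(D_h(x^*,x^0)+\frac\lambda2\|x^0-x^*\|^2+\frac{E_0}{(1-\sigma)^2}\Big).$$

*Proof.* (i) Lemma 3.1 holds for any linear term in (3). Hence

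$$p^{k+1}-\eta^k+\lambda s^k=\xi^{k+1}-\xi^k,\qquad\|\xi^{k+1}-\sigma\xi^k\|\le\sigma\lambda\|s^{k-1}\|.\tag{10}$$

By (5), $F(x^{k+1})+\frac\lambda2\|s^k\|^2\le F(x^k)+\frac1{2\lambda}\|\xi^{k+1}-\xi^k\|^2$. We bound the last term using (10) and the identity

$$\|\xi^{k+1}-\sigma\xi^k\|^2=\sigma\|\xi^{k+1}-\xi^k\|^2+(1-\sigma)\|\xi^{k+1}\|^2-\sigma(1-\sigma)\|\xi^k\|^2 .$$

With $\epsilon_k=\frac{\sigma\lambda}2\|s^{k-1}\|^2+\frac{1-\sigma}{2\lambda}\|\xi^k\|^2$, the result is

$$F(x^{k+1})+\epsilon_{k+1}/\sigma\le F(x^k)+\epsilon_k .$$

Thus $E_k=F(x^k)-F^*+\epsilon_k$ is nonincreasing, and

$$\sum_{k\ge1}\epsilon_k\le\frac{\sigma E_0}{1-\sigma}.\tag{11}$$

Level-boundedness shows that $\{x^k\}$ is bounded, and then so is $\{\eta^k\}$. By (10) and (11), $s^k\to0$ and $p^{k+1}-\eta^k\to0$. The graphs of $\partial P$ and $\partial h$ are closed, so every cluster point is critical.

(ii) Let $\phi=h+\frac\lambda2\|\cdot\|^2$. Sum (6) with $v=\xi^{k+1}-\xi^k$, and use

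$$\sum_{k<N}\langle\xi^{k+1}-\xi^k,x^{k+1}-x^*\rangle=\langle\xi^N,x^N-x^*\rangle-\sum_{k<N}\langle\xi^k,s^k\rangle .$$

Since $D_\phi(y,x)\ge\frac\lambda2\|y-x\|^2$, Young's inequality gives

$$\sum_{k=1}^N\big(F(x^k)-F^*\big)\le D_\phi(x^*,x^0)+\sum_{k=1}^N\frac{\|\xi^k\|^2}{2\lambda}\le D_\phi(x^*,x^0)+\frac1{1-\sigma}\sum_{k\ge1}\epsilon_k .$$

Adding (11), we get $NE_N\le\sum_{k=1}^NE_k\le D_\phi(x^*,x^0)+E_0/(1-\sigma)^2$. ∎

## 5 Worst-case examples

As is usual for lower bounds, the instance may depend on $N$. We follow the familiar plan of designing the iterates first and fitting a function to them [5, 10]. Here the objective stays a simple quadratic, and only its decomposition is fitted.

The first lemma shows that a small outward drift costs a power of $N$.

**Lemma 5.1.** *Let $0<\nu\le1/4$, $0<\varepsilon\le1$, $\kappa=(\varepsilon/22)^2$ and $n=\lceil\log_2N\rceil$. For $0\le i\le n$ put $\nu_i=2^{-i}\nu$ and $z_i^0=2^{-\kappa i/2}$, and let $Q=\operatorname{diag}(\nu_i)$. Suppose that, for $k<N$,*

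$$z^{k+1}=(1+\alpha_k)z^k-\tau_kQz^k,\qquad0\le\tau_k\le2,\qquad\alpha_k\|z^k\|\ge\varepsilon\|Qz^k\|.\tag{12}$$

*Then all $z^k$ have positive entries, and $\langle Qz^N,z^N\rangle\ge c'N^{\kappa-1}\|z^0\|^2$, where $c'>0$ depends only on $\nu$ and $\varepsilon$.*

*Proof.* Write $z^k=R_k\hat z^k$ with $R_k=\prod_{l<k}(1+\alpha_l)$. Each step multiplies $\hat z_i$ by a number in $[1-2\nu_i,1]$. Hence $0<\hat z_i^k\le z_i^0$, and $\hat z_i^k\ge z_i^0/2$ whenever $4k\nu_i\le1$.

Let $k_0=\lceil1/\nu\rceil$ and $k_0\le k<N$. Since $\nu_n\le1/(4N)$, there is $j$ with $\frac1{8k}<\nu_j\le\frac1{4k}$. Then

$$\sum_{i>j}(\hat z_i^k)^2\le\frac{(z_j^0)^2}{2^\kappa-1}\le\frac6\kappa(\hat z_j^k)^2,\qquad\text{so}\qquad\|\hat z^k\|^2\le\frac7\kappa\sum_{i\le j}(\hat z_i^k)^2\le\frac{448k^2}\kappa\|Q\hat z^k\|^2 .$$

Therefore $\alpha_k\ge\varepsilon\sqrt\kappa/(22k)=\kappa/k$. As $1+\kappa/k\ge(1+1/k)^\kappa$, we get $R_N\ge(N/k_0)^\kappa$, which also holds trivially for $N\le k_0$. The last coordinate alone gives

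$$\langle Qz^N,z^N\rangle\ge\tfrac14R_N^2\,\nu_n(z_n^0)^2\ge\tfrac\nu4(N/k_0)^{2\kappa}(2N)^{-1-\kappa}.$$

Finally, $\|z^0\|^2\le1/(1-2^{-\kappa})$. ∎

We create the drift by adding the same small bumps to $f$ and $h$. Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,9/16]$ and to $0$ on $[1,\infty)$. For a center $o$, a radius $\varrho$ and a vector $d$, put

$$\Psi(y)=\langle d,y-o\rangle\,\chi\big(\|y-o\|^2/\varrho^2\big).$$

This function is supported in the closed ball of radius $\varrho$ about $o$, and $\nabla\Psi(o)=d$. Differentiation gives

$$\nabla\Psi(y)=\chi\big(\|y-o\|^2/\varrho^2\big)\,d+\theta(y)(y-o)\tag{13}$$

with a scalar function $\theta$. For a constant $C_\chi\ge1$ independent of the dimension,

$$\|\nabla\Psi\|\le C_\chi\|d\|,\qquad|\theta|\le C_\chi\|d\|/\varrho,\qquad\|\nabla^2\Psi\|\le C_\chi\|d\|/\varrho.\tag{14}$$

### 5.1 Schemes with fixed coefficients

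Consider any method which, when $g=0$, takes the form

$$y_j=x^k+\sum_{i=1}^\ell\beta_{ji}s^{k-i}-\sum_{i<j}\gamma_{ji}\big(\nabla f(y_i)-\nabla h(x^k)\big)\quad(0\le j\le m),\qquad x^{k+1}=y_m,\tag{15}$$

with constant coefficients and $\gamma_{j,j-1}\ne0$. This covers proximal terms, multi-step inertial initial points and extrapolation inside the inner loop.

**Definition 5.1.** The scheme (15) is *separated* if there are $c\in(0,L)$, $\tau>0$ and real numbers $t_0,\dots,t_m$ with $t_m=1$ such that

$$t_j=\sum_{i=1}^\ell\beta_{ji}+\sum_{i<j}\gamma_{ji}\Big(\frac1\tau-ct_i\Big)\quad(0\le j\le m),\tag{16}$$

and $t_{m-1}-t_j\notin\mathbb Z$ for every $j\ne m-1$.

To interpret this, take $f=\frac c2\|\cdot\|^2$ and $F$ affine. Then (16) describes a run with constant step $u=-\tau\nabla F$ and inner points $y_j=x^k+t_ju$. Separation means that the last gradient of each inner loop is taken at a point used nowhere else in the run.

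**Theorem 5.1.** *For every separated scheme there are $\kappa,c'>0$ with the following property. For each $N$ there is a convex instance in dimension $\log_2N+O(1)$, and a run on it, such that*

$$F(x^N)-F^*\ge c'\,\Theta\,N^{\kappa-1}.$$

*In this instance $g=0$, $F$ is a diagonal quadratic, and $f,h$ are strongly convex $C^\infty$ functions with $L$-Lipschitz gradients.*

*Proof.* Let $\Delta=\min_{j\ne m-1}\operatorname{dist}(t_{m-1}-t_j,\mathbb Z)\in(0,1/2]$. Fix an integer $K\ge\ell+2+\max_j|t_j|$. The constants in $O(\cdot)$ below depend only on the scheme and the data of Definition 5.1. The number $\varepsilon>0$ is small in terms of these constants and does not depend on $N$.

*The outer iterates.* Take $Q$ and $z^0$ from Lemma 5.1, with $\nu=\varepsilon$ and with $N+K$ in place of $N$. Define $z^k$ for all $k\ge0$ by (12), with $\tau_k=1$ and $\alpha_k=\varepsilon\|Qz^k\|/\|z^k\|$. Put

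$$x^k=z^{k+K},\qquad F(x)=\frac1{2\tau}\langle Qx,x\rangle,\qquad u^k=-Qx^k=-\tau\nabla F(x^k).$$

Then $\|s^k-u^k\|=\varepsilon\|u^k\|$ and $\|u^{k+1}-u^k\|\le2\varepsilon\|u^k\|$. Hence, for $k\ge0$,

$$s^{k'}=u^k+O(\varepsilon\|u^k\|)\qquad\text{if }|k'-k|\le K.\tag{17}$$

*The inner points.* For $0\le k<N$, compute $y_0^k,\dots,y_m^k$ from (15) using the provisional decomposition $f_0=\frac c2\|\cdot\|^2$, $h_0=f_0-F$. By (16), (17) and induction on $j$,

$$y_j^k=x^k+t_ju^k+O(\varepsilon\|u^k\|).\tag{18}$$

In particular, $d^k:=(y_m^k-x^{k+1})/\gamma_{m,m-1}=O(\varepsilon\|u^k\|)$. Let $\Psi_k$ be the bump with center $y_{m-1}^k$, radius $\Delta\|u^k\|/4$ and vector $d^k$, and let $U_k$ be its ball. By (14), $\|\nabla^2\Psi_k\|=O(\varepsilon)$.

*The bumps do not interfere.* For $\|v\|\le(K-1)\|u^k\|$ and $|k'-k|\le K$, we have

$$\tau\big(F(x^k)-F(x^k+v)\big)=\langle u^k,v\rangle+O(\varepsilon\|u^k\|^2),$$

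$$\tau\big(F(x^{k'})-F(x^{k'+1})\big)=(1+O(\varepsilon))\|u^k\|^2 .$$

Let $\Lambda$ be the decreasing piecewise linear function with $\Lambda(F(x^k))=k$ for $k\ge-K$. The two estimates give

$$\Lambda(F(x^k+v))=k+\frac{\langle u^k,v\rangle}{\|u^k\|^2}+O(\varepsilon).$$

Thus $\Lambda\circ F$ is within $\Delta/3$ of $k+t_{m-1}$ on $U_k$. It is within $\Delta/3$ of $k'+t_j$ at $y_j^{k'}$, and it is an integer at each outer iterate. By separation, the balls $U_k$ are pairwise disjoint, and they contain no outer iterate and no point $y_j^{k'}$ with $j\le m-2$.

*The decomposition.* Set $f=f_0+\sum_{k<N}\Psi_k$ and $h=f-F$. Both Hessians are within $O(\varepsilon)$ of $cI$, so $f$ and $h$ have the stated properties.

Run the scheme on this decomposition from $x^0,\dots,x^{-\ell}$. In step $k$, the only gradient that differs from the provisional one is $\nabla f(y_{m-1}^k)$, and it differs by $d^k$. So the step ends at $y_m^k-\gamma_{m,m-1}d^k=x^{k+1}$. Finally, $x^*=0$ and $\Theta=O(\|z^0\|^2)$, and Lemma 5.1 gives the bound. ∎

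**Corollary 5.1.** *Each of the following methods has exponent less than $1$. In (ii) and (iii), the inner loops start at $y_0=x^k+\sum_{i=1}^\ell\beta_is^{k-i}$ with constant coefficients, and $\beta=\sum_i\beta_i$.*

(i) *Every scheme (15) with $\ell=0$, $m\ge2$ and $\sum_i\gamma_{mi}>0$.*

(ii) *The method performing $m$ steps of (3), if $m=1$ and $\beta\notin\mathbb Z$, or if $m\ge2$ and $\beta\ne1$.*

(iii) *cDCA, if $|1-\beta|>\delta$.*

The condition $\sum_i\gamma_{mi}>0$ only says that the inner solver moves downhill when $f$ is affine.

*Proof.* (i) Define polynomials by $\Pi_0=0$ and $\Pi_j(c)=\sum_{i<j}\gamma_{ji}(1-c\,\Pi_i(c))$. For $j\ge1$, $\Pi_j$ has degree exactly $j-1$. For small $c>0$, (16) holds with $\tau=\Pi_m(c)>0$ and $t_j=\Pi_j(c)/\Pi_m(c)$.

For $j\le m-2$, the rational function $(\Pi_{m-1}-\Pi_j)/\Pi_m$ is nonconstant, so it is an integer for only countably many $c$. The case $j=m$ follows from the case $j=0$, because $t_m-t_0=1$. Hence the scheme is separated.

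(ii) For small $r>0$ put $c=(q-r)/\mu\in(0,L)$. Then (16) reads $t_0=\beta$, $t_{j+1}=rt_j+\mu/\tau$. It is solved by

$$t_j=1+(\beta-1)\frac{r^j-r^m}{1-r^m},\qquad\frac\mu\tau=(1-r)\frac{1-\beta r^m}{1-r^m}>0 .$$

For $m=1$, separation means $\beta\notin\mathbb Z$. For $m\ge2$ and $\beta\ne1$, each $t_{m-1}-t_j$ with $j\ne m-1$ is a nonconstant rational function of $r$. So all but countably many small $r$ give separation.

(iii) Use (ii) with $m=2$, taking $r$ so small that

$$|t_1-t_0|=\frac{|1-\beta|}{1+r}>\delta>\frac{r|1-\beta|}{1+r}=|t_2-t_1|.$$

By (17) and (18), for small $\varepsilon$ the rule (4) selects $m_k=2$ throughout the constructed run. ∎

**Remark 5.1.** Part (iii) covers the parameters $\beta_1=\beta_2=0.6$ and $\delta=0.199$ used in the experiments of [11].

**Remark 5.2.** Part (ii) includes pDCA$_e$ with constant $\beta\in(0,1)$. The conclusion persists if its two starting points must coincide, as in [20].

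Indeed, here $\tau=\mu/(1-\beta r)>\mu$. Let $F_0$ be the quadratic of Theorem 5.1 and $w=\nabla F_0(x^0)$. In that construction, replace $x^{-1}$ by the solution $\tilde x$ of

$$\tilde x-\mu\nabla F_0(\tilde x)=x^0+(\tau-\mu)w .$$

Then $x^0-\tilde x=u^0+O(\varepsilon\|u^0\|)$, which is all that (18) requires. Now add $g(x)=(\tau/\mu-1)\max\{0,\langle w,x-x^0\rangle\}$. The step from the pair $(\tilde x,\tilde x)$ leads to $x^0$. The function $g$ vanishes on $\{F_0\le F_0(x^0)\}$, so it changes neither the later iterates nor the solution.

### 5.2 Averaged versus contractive inner loops

The loss $\kappa$ in Theorem 5.1 depends on the scheme. To control its dependence on $m$, we use a wide bump that acts on many inner points.

**Theorem 5.2.** *There is an absolute constant $c_0>0$ such that, for all $m\ge2$ and $\lambda\ge0$, the exponent $a_m$ of tDCA$(m,\lambda)$ satisfies*

$$a_m\le1-c_0\Big(\frac{q^m+q^{m+1}+\dots+q^{2m-1}}m\Big)^2.\tag{19}$$

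*Consequently:*

(i) *if $\lambda=0$, then $1/5\le a_m\le1-c_0$ for every $m\ge2$;*

(ii) *if $\lambda>0$ and $\sigma_m<1$, then $c_0q^{2m}/m^2\le1-a_m\le\sigma_m^2$.*

*Proof.* Statements (i) and (ii) follow from (19) and Theorem 4.2. To prove (19), put

$$c=\frac q{2m\mu}\le\frac L4,\qquad r=q-\mu c=q\Big(1-\frac1{2m}\Big),\qquad t_j=\sum_{i<j}r^i,\qquad T=t_m .$$

Let $(t_*,\rho)=(T/2,T/4)$ if $T\ge8$, and $(t_*,\rho)=(1,r/2)$ otherwise. Since $T\ge1+r$ and $r\ge3q/4$, in both cases

$$2\rho\le t_*\le T-2\rho,\qquad qT/22\le\rho\le T/4 .$$

Moreover, at least $T/8$ indices $j\in\{1,\dots,m-1\}$ satisfy $|t_j-t_*|\le\rho/2$. In the first case this holds because $t_{j+1}-t_j\le1$. In the second, $j=1$ is such an index.

Take $Q$ and $x^0=z^0$ from Lemma 5.1 with

$$\nu=\min\Big\{\frac\rho{16T},\frac q{8m}\Big\},\qquad\varepsilon=\frac{q^mT}{4000\,C_\chi m},$$

and put $F(x)=\langle Qx,x\rangle/(2\mu T)$.

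*One outer step.* Given $x^k\ne0$, let $u^k=-\mu\nabla F(x^k)=-Qx^k/T$. Let $\Psi_k$ be the bump with

$$o=x^k+t_*u^k,\qquad\varrho=\rho\|u^k\|,\qquad d=\frac{q\varrho}{8C_\chi m}\,\frac{x^k}{\|x^k\|},$$

and let $U_k$ be its ball. Define

$$y_0=x^k,\qquad y_{j+1}-x^k=r(y_j-x^k)+u^k+\nabla\Psi_k(y_j),\qquad x^{k+1}=y_m.\tag{20}$$

By (14), $\|\nabla\Psi_k\|\le\varrho/(8m)$, and so

$$\|y_j-x^k-t_ju^k\|\le\varrho/8\qquad(0\le j\le m).\tag{21}$$

Hence $\chi_j:=\chi(\|y_j-o\|^2/\varrho^2)$ equals $1$ for at least $T/8$ indices $j\in\{1,\dots,m-1\}$.

By (13), we can write $y_j-x^k=A_ju^k+B_jd$, where

$$B_0=0,\qquad B_{j+1}=(r+\theta(y_j))B_j+\chi_j .$$

By (14), $q(1-1/m)\le r+\theta(y_j)\le1$. Since $(1-1/m)^{m-2}\ge1/e$, it follows that

$$\frac{q^{m-2}T}{8e}\le B_m\le m .$$

The upper bound and (21) give $|A_m-T|\le\rho/4$. The lower bound and $\rho\ge qT/22$ give $B_m\|d\|\ge\varepsilon\|Qx^k\|$. So the step has the form (12), with $\tau_k=A_m/T$ and $\alpha_k=B_m\|d\|/\|x^k\|$. In particular $x^{k+1}\ne0$, and we can repeat the construction for all $k<N$.

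*The bumps do not interfere.* For $\|v\|\le2T\|u^k\|$, the choice of $\nu$ gives

$$-\tfrac\rho8\|u^k\|^2\le\mu\big(F(x^k)-F(x^k+v)\big)-\langle u^k,v\rangle\le0 .$$

Put $\Delta_k=\rho\|u^k\|^2/\mu$. Combining this estimate with (21), we obtain

$$F(x^{k+1})+\tfrac34\Delta_k\le F\le F(x^k)-\tfrac34\Delta_k\qquad\text{on }U_k,$$

$$F(x^{k+1})-\tfrac38\Delta_k\le F(y_j)\le F(x^k)+\tfrac38\Delta_k\qquad(0\le j\le m).$$

Also $\|u^{k+1}-u^k\|\le2\nu\|u^k\|$ and $\nu\le1/64$, so $1/2<\Delta_{k+1}/\Delta_k<2$. Therefore the balls are pairwise disjoint and contain no outer iterate, and the inner points of step $k$ meet no ball other than $U_k$.

*The decomposition.* Set $g=0$, $f=\frac c2\|\cdot\|^2-\frac1\mu\sum_{k<N}\Psi_k$ and $h=f-F$. Then $\|\nabla^2f-cI\|\le c/4$ and $\|\nabla^2F\|\le c/4$. So $f$ and $h$ are convex with $L$-Lipschitz gradients, and (20) is exactly the run of tDCA$(m,\lambda)$ on this instance.

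Since $\Theta\le2L\|x^0\|^2$, Lemma 5.1 gives $a_m\le1-(\varepsilon/22)^2$. Finally, $T\ge\frac12\sum_{i<m}q^i$, which yields (19). ∎

### 5.3 The exact rate of cDCA

In the examples above, the algorithm had no free choices once it was started. We now use the freedom in $y_0$ that cDCA allows, and show that Theorem 4.1 is sharp.

**Theorem 5.3.** *For all $\lambda>0$ and $\sigma\in(0,1)$ there are $c_1,c_2>0$ such that cDCA satisfies*

$$c_1N^{-\sqrt{1-\sigma^2}}\le W_N\le c_2N^{-\sqrt{1-\sigma^2}},\qquad N\ge1 .$$

*The lower bound is attained with $f=h=0$ and a weighted $\ell_1$ norm $g$.*

*Proof.* The upper bound is Theorem 4.1. For the lower bound, put $a=\sqrt{1-\sigma^2}$ and $b=1-a$. We work in $\ell_2$ first. For $i,k\ge1$, define

$$\pi_i=i^{-1-a/2},\qquad g(x)=\lambda\sum_i\pi_i|x_i|,\qquad z_i^k=\pi_i\max\{i^a-k^a,0\},\qquad w_i^k=\pi_i\mathbf 1_{\{i>k\}}.$$

Let $x^k=R_kz^k$ with $R_k=a^{-2}(k^b+k^{b-1/2})$. Then $\lambda w^k\in\partial g(x^{k+1})$, and

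$$s^k=(R_{k+1}-R_k)z^k-R_{k+1}\big((k+1)^a-k^a\big)w^k .$$

Put $M_k=k^{-1-a}/(1+a)$ and $v^k=ba^{-2}k^{-a}z^k$. Comparing sums with integrals, we have, up to factors $1+O(1/k)$,

$$\|w^k\|^2=M_k,\qquad\langle v^k,w^k\rangle=\frac baM_k,\qquad\|v^k\|^2=\frac{2b}{a^2}M_k .$$

With $\zeta=k^{-1/2}$, Taylor expansion gives

$$s^k=\Big(1+\zeta-\frac\zeta{2b}+O(\zeta^2)\Big)v^k-\frac1a\big(1+\zeta+O(\zeta^2)\big)w^k .$$

It follows that

$$\|s^k\|^2=\frac{M_k}{a^2}\big(1+\zeta+O(\zeta^2)\big),\qquad\langle s^k,w^k\rangle=-M_k\Big(1+\zeta+\frac\zeta{2a}+O(\zeta^2)\Big).$$

The first formula also gives $\|s^{k-1}\|^2=\|s^k\|^2+O(M_k\zeta^2)$. Therefore

$$\sigma^2\|s^{k-1}\|^2-\|s^k+w^k\|^2=M_k\Big(\frac{1+a}a\zeta+O(\zeta^2)\Big).$$

So there is $K\ge2$, depending only on $\sigma$, such that

$$\|s^k+w^k\|<\sigma\|s^{k-1}\|\qquad(k\ge K).\tag{22}$$

Moreover, $g(x^k)=\lambda R_k\langle z^k,w^k\rangle\sim\frac\lambda{a(1+a)}k^{-a}$.

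Given $N$, keep only the first $n$ coordinates. Choose $n$ so large that (22) still holds for $K\le k<K+N$, and that $g(x^{K+N})$ retains at least half its value. Start cDCA at $x^{K-1},x^K$, and in the step leaving $x^k$ choose

$$y_0=x^{k+1}+\frac{2\lambda}L(s^k+w^k).$$

Then $qy_0+\mu\lambda x^k=x^{k+1}+\mu\lambda w^k$, so $y_1=x^{k+1}$ by Lemma 2.1(i). By (22), the rule (4) accepts $y_1$. After $N$ steps the objective gap is at least a constant times $(K+N)^{-a}$, while $\Theta$ is bounded independently of $N$ and $n$. ∎

**Remark 5.3.** The tolerance $\delta=1.99\lambda/L$ used in [11] corresponds to $\sigma=0.995$. With unrestricted inner initial points, the exponent of cDCA is then about $0.1$. Algorithm 3.3 has the rate $O(1/k)$ under the same termination rule.

## 6 Concluding Remarks

The rate $O(1/k)$ shared by DCA and pDCA does not survive a fixed number $m\ge2$ of inner steps, or constant extrapolation. Theorem 5.2 gives a precise sense in which the contractive inner loop proposed in [11] is better than an averaged one. Theorem 5.3 gives the exact cost of the adaptive termination rule, and Algorithm 3.3 removes that cost.

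These results concern bounds that are uniform in the dimension and depend on the initial distance to a solution. They do not describe the asymptotic rate on one fixed problem in $\mathbb R^n$, or bounds in terms of the diameter of a level set. The constant $c_0$ produced by our proof is very small. We have not determined the exact exponents of tDCA$(m,\lambda)$ or pDCA$_e$, and we have not treated varying extrapolation parameters in the lower bounds of Section 5.1.
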